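# Shuffle-QUDIO revisited: a short deterministic proof of the corrected convergence bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational quantum eigensolver (VQE) can be distributed over $K$ processors by dividing the terms of the Hamiltonian among them. Qian, Du, and Tao proposed Shuffle-QUDIO, which redraws this division at every step, and stated a convergence bound under depolarizing noise. As printed, that bound is false: its last two terms carry a spurious factor $1/T$, and we give a one-qubit counterexample. We then prove the bound with this factor removed and every constant retained, by a short argument that uses no probability. The key observation is that the part of the gradient missed by one processor belongs to the other $K-1$ groups of terms. For all $K\ge2$, the bound holds for every learning rate and every outcome of the shuffles, and it also holds without shuffling.

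## I. Introduction

The variational quantum eigensolver [1] estimates a ground state energy by training a parameterized circuit. Each gradient evaluation requires measuring many Hamiltonian terms, so it is natural to share the work among several devices. In QUDIO [2], each of $K$ processors owns a fixed group of terms, and the parameters are averaged after every $W$ local steps. Shuffle-QUDIO [3] draws new groups before each step. The main theorem of Ref. [3] bounds the mean squared gradient norm along the resulting trajectory. Throughout, we refer to the arXiv version of September 2022.

Earlier analyses fall into three groups. The first treats distributed variational quantum algorithms and obtains bounds of order $T^{-1/2}$ after $T$ iterations, plus terms due to noise [2, 4]. The second treats classical local gradient methods by following the mean of the local models and bounding their spread [5–9]. The closest result here is Theorem 1 of Yu, Yang, and Zhu [6], which holds in expectation for independent workers and a restricted learning rate. The third shows that local steps with a constant learning rate can prevent convergence to a stationary point [10, 11]. We know of no proof of the Shuffle-QUDIO bound other than the argument in Ref. [3], which adapts the second group to sampling without replacement.

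Here we show that the sampling analysis is unnecessary. One triangle inequality gives, for every partition, the estimate that Ref. [3] obtains on average over partitions. This leads to a deterministic proof that needs only smoothness and the Cauchy–Schwarz inequality.

The statement must first be corrected, since the printed version is false. We prove the inequality obtained by correctly summing the final one-step estimate of Ref. [3]. We do so under the same hypotheses, with no expectation and no loss in the constants.

Section II fixes the setting. Section III presents the correction and the main theorem. Section IV examines the size of the remainder, and Section V concludes. All proofs are in the appendices.

## II. Preliminary

### A. The loss function

Let $H=\sum_{i=1}^M H_i$ be an $n$-qubit Hamiltonian, with the weights absorbed into the terms. Let $\rho(\theta)$, $\theta\in\mathbb R^P$, be the ansatz state. For a group $S\subseteq[M]$, put

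$$
L_S(\theta)=\sum_{i\in S}\operatorname{Tr}(\rho(\theta)H_i),\qquad L=L_{[M]}.
$$

We use the two hypotheses of Ref. [3] (see its Theorem 1, Lemma 2, and Appendix D).

1. The gradient $\nabla L$ is $F$-Lipschitz.
2. We have $\|\nabla L_S(\theta)\|\le G$ for every $\theta$ and every group $S$ that can be assigned to a processor.

Integrating $\nabla L$ along a segment turns the first hypothesis into the descent inequality

$$
L(y)\le L(x)+\langle\nabla L(x),y-x\rangle+\frac F2\|y-x\|^2. \tag{1}
$$

Let $p\in[0,1]$ be the depolarizing strength, and write $q=1-p$. The channel $\rho\mapsto q\rho+p\,\mathbb I/2^n$ changes $L_S$ into $qL_S$ plus a constant, so it multiplies gradients by $q$. As in the analysis of Ref. [3], shot noise is not modeled.

### B. Distributed optimization

All processors start at the same point $\theta^1$ and use a learning rate $\eta>0$. At step $t$, the set $[M]$ is partitioned into $S_1^t,\dots,S_K^t$, and processor $k$ computes

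$$
g_k^t=q\,\nabla L_{S_k^t}(\theta_k^t),\qquad \theta_k^{t+1}=\theta_k^t-\eta g_k^t. \tag{2}
$$

If $W$ divides $t$, the $K$ new vectors are then replaced by their mean. QUDIO uses one partition throughout. Shuffle-QUDIO uses independent, uniformly random partitions into groups of size $M/K$.

Following Appendices A and D of Ref. [3], we let $t$ count individual steps and define

$$
\theta^t=\frac1K\sum_{k=1}^K\theta_k^t,\qquad
A_T=\frac1T\sum_{t=1}^T\|\nabla L(\theta^t)\|^2,\qquad
\Delta=L(\theta^1)-L(\theta^{T+1}).
$$

## III. The convergence bound for Shuffle-QUDIO

### A. Correction of the statement

Theorem 1 of Ref. [3] asserts that

$$
A_T\le\frac{2\Delta}{\eta T}+\frac{CG^2}{T}, \tag{3}
$$

where

$$
\begin{aligned}
C&=\frac{4\eta^2F^2W^2(K-1)}K+2K(K-2+2p)+(\eta F+1)(1-p)^2\\
&=\frac{4\eta^2F^2W^2(K-1)}K+2(K-q)^2+(\eta F-1)q^2.
\end{aligned} \tag{4}
$$

Its proof arrives at a one-step estimate, conditional on the current parameters, which reads

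$$
\mathbb E\big[L(\theta^{t+1})-L(\theta^t)\big]\le-\frac\eta2\|\nabla L(\theta^t)\|^2+\frac\eta2CG^2 .
$$

Summing over $t$ produces $T$ copies of the last term, whereas Eq. (3) counts only one. The corrected statement is therefore

$$
A_T\le\frac{2\Delta}{\eta T}+CG^2. \tag{5}
$$

No other argument can restore the factor $1/T$, as the following example shows. Its proof is in Appendix A.

**Proposition 1.** *Let $H=4\sigma_Z+3\sigma_X$, let the ansatz be $e^{-i\theta\sigma_Y/2}|0\rangle$, and let $K=W=2$, with one term in each group. Fix $\eta$ and $p$ with $0<\eta q\le1$. There is an $\epsilon>0$ such that*

$$
A_T\ge\epsilon\,\lfloor T/4\rfloor/T
$$

*for every $T$, every initial point, and every outcome of the shuffles. The same holds if $t$ counts synchronization rounds.*

Since $|\Delta|\le10$ in this example, the right side of Eq. (3) tends to zero. Thus Eq. (3) fails for any finite $F$ and $G$, with or without an expectation. The example includes the noiseless case and arbitrarily small learning rates.

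### B. Convergence analysis

Our main result establishes Eq. (5). The proof, in Appendix B, is independent of the other results of this paper.

**Theorem 1.** *Assume hypotheses 1 and 2. Let $K\ge2$, $W,T\ge1$, $\eta>0$, and $p\in[0,1]$. For every sequence of partitions,*

$$
A_T\le\frac{2\Delta}{\eta T}+C'G^2,\qquad
C'=2(K-q)^2-1+\eta Fq^2+2\eta^2F^2W^2. \tag{6}
$$

*Moreover, $C'\le C$, so Eq. (5) holds. For $K=1$, Eq. (5) holds whenever $C\ge0$.*

Theorem 1 covers every case in which Eq. (5) can be valid. If $K=1$, $C<0$, and $G>0$, a run started at a stationary point violates it. The side condition $K>2(1-p)$ imposed in Appendix D of Ref. [3] gives $C>0$ when $K=1$, so that case is included.

The proof differs from that of Ref. [3] in two respects. First, the latter proves a lemma on sampling without replacement and then expands a conditional second moment, in order to reach

$$
\mathbb E\|\nabla L(\theta_k^t)-g_k^t\|^2\le(K-1+p)^2G^2 .
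$$

We instead evaluate the gradients of all $K$ groups at the parameters of processor $k$:

$$
\nabla L(\theta_k^t)-g_k^t=p\,\nabla L_{S_k^t}(\theta_k^t)+\sum_{l\ne k}\nabla L_{S_l^t}(\theta_k^t). \tag{7}
$$

The right side has norm at most $(K-1+p)G$ for every partition. This removes the sampling lemma, the conditioning, and the side condition.

Second, Ref. [3] multiplies an upper bound on the squared mean update by $\eta F-1$, which is legitimate only when $\eta F\ge1$. We keep the negative square $-\|g_k^t\|^2$ and set it against the spread of the processors. One application of Cauchy–Schwarz then handles all learning rates.

The other ingredients are known. Following the mean iterate is the method of Refs. [5, 6]. Our estimate of the spread is the calculation that opens the proof of Lemma 2 in Ref. [9], and is close to Lemma 3.3 of Ref. [5]. Absorbing the spread into a negative gradient term is a familiar device at small learning rates [7, 8].

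## IV. The remainder term

### A. Sharpness

The remainder in Theorem 1 has the right order in $K$. Appendix C proves the following.

**Proposition 2.** *For every $K,W,T$, and $p$, there is a VQE instance with $G=1$ and $F=K$ for which*

$$
\lim_{\eta\to0}\Big(A_T-\frac{2\Delta}{\eta T}\Big)=K(K-2q).
$$

In the same limit, $C'$ tends to $2K(K-2q)+2q^2-1$. For $K\ge3$, this is within a factor $7/3$ of the smallest possible value.

### B. Convergence with a small learning rate

Equation (5) does not force $A_T$ to vanish. Indeed, $A_T\le K^2G^2$ always holds, while $C\ge K^2$ for $K\ge4$. The cause is the coefficient of $\Delta$: the mean iterate descends with effective learning rate $\eta q/K$. Adjusting this coefficient recovers the qualitative conclusion of Ref. [3]. The argument, given in Appendix D, is the standard one for local stochastic gradient descent [6].

**Proposition 3.** *Under hypotheses 1 and 2, Shuffle-QUDIO with $p<1$ satisfies*

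$$
\mathbb EA_T\le\frac{K\,\mathbb E\Delta}{q\eta T}+qK\eta F\Big(W+\frac12\Big)G^2. \tag{8}
$$

Since $\Delta\le2\|H\|$, choosing $\eta=T^{-1/2}$ gives $\mathbb EA_T=O(T^{-1/2})$ when the other parameters are fixed.

## V. Discussion

The corrected bound depends on only one property of the allocation, namely that the groups partition the Hamiltonian at every step. It therefore applies to unequal groups, to groups of commuting operators, and to groups chosen adaptively, provided their gradients are bounded by $G$.

In particular, it applies to QUDIO with the same constants. The comparison of upper bounds in Ref. [3] thus does not establish that shuffling accelerates convergence. The numerical advantage reported there is unaffected by this observation. Explaining it requires an estimate that is sensitive to the differences between groups, which $F$ and $G$ do not record.

---

Appendix A verifies the counterexample, and Appendix B proves the main theorem. Appendices C and D prove the two statements of Section IV.

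## Appendix A: Proof of Proposition 1

The two terms contribute $\ell_1(\theta)=4\cos\theta$ and $\ell_2(\theta)=3\sin\theta$. The stationary points $x$ of $L=\ell_1+\ell_2$ satisfy $(\cos x,\sin x)=\pm(4/5,3/5)$, so they are spaced $\pi$ apart. At each of them,

$$
\ell_1'(x)=-\ell_2'(x),\qquad|\ell_1'(x)|=\frac{12}5,\qquad|\ell_1(x)-\ell_2(x)|=\frac75 .
$$

Put $h=\eta q$ and start a round at such a point. After one step, the processors are at $x\pm12h/5$. In the second step, $\ell_1'$ is evaluated at $x+s$ and $\ell_2'$ at $x-s$, where $|s|=12h/5$. Since $\ell_i'(x+s)=\ell_i'(x)\cos s-\ell_i(x)\sin s$, the round ends at

$$
x-\frac h2\big(\ell_1'(x+s)+\ell_2'(x-s)\big)=x+\frac h2\big(\ell_1(x)-\ell_2(x)\big)\sin s .
$$

The distance from $x$ is $\frac{7h}{10}\sin\frac{12h}5$, which lies in $(0,\pi)$ for $0<h\le1$. Hence no round both starts and ends at a stationary point.

Each of the four outcomes of the two shuffles defines a map $\Phi$ from the start of a round to its end. The function $L'(x)^2+L'(\Phi(x))^2$ is continuous, $2\pi$-periodic, and positive. These four functions therefore have a common lower bound $\epsilon>0$.

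Any two consecutive synchronized points thus contribute at least $\epsilon$ to $TA_T$. Under either way of counting $t$, there are at least $\lfloor T/4\rfloor$ disjoint such pairs. ∎

## Appendix B: Proof of Theorem 1

Let $\operatorname{Av}$ denote the arithmetic mean over $(t,k)\in[T]\times[K]$. Abbreviate

$$
a=\nabla L(\theta^t),\qquad g=g_k^t,\qquad d=\|\theta_k^t-\theta^t\|,\qquad \Gamma=\operatorname{Av}\|g\|^2\le q^2G^2 .
$$

Synchronization preserves the mean, so $\theta^{t+1}-\theta^t=-\frac\eta K\sum_kg_k^t$. This vector has norm at most $\eta qG$. Summing Eq. (1) over $t$ gives

$$
2\operatorname{Av}\langle a,g\rangle\le\frac{2\Delta}{\eta T}+\eta Fq^2G^2. \tag{B1}
$$

Let $s$ be the first step of the round containing $t$. Then $t-s<W$ and $\theta_k^t-\theta^s=-\eta\sum_{j=s}^{t-1}g_k^j$. The mean minimizes the sum of squared distances, so by Cauchy–Schwarz

$$
\sum_k\|\theta_k^t-\theta^t\|^2\le\sum_k\|\theta_k^t-\theta^s\|^2\le\eta^2W\sum_k\sum_{j=s}^{t-1}\|g_k^j\|^2 .
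$$

Each $j$ occurs on the right for at most $W$ values of $t$. Therefore

$$
\operatorname{Av}d^2\le\eta^2W^2\,\Gamma. \tag{B2}
$$

Now let $K\ge2$, and put $c=(K-q)^2+\eta^2F^2W^2\ge1$. Equation (7), the Lipschitz bound $\|a-\nabla L(\theta_k^t)\|\le Fd$, and Cauchy–Schwarz in $\mathbb R^2$ give

$$
\|a-g\|^2\le\big((K-q)G+Fd\big)^2\le c\Big(G^2+\frac{d^2}{\eta^2W^2}\Big).
$$

Averaging and using Eq. (B2), we find

$$
A_T-2\operatorname{Av}\langle a,g\rangle=\operatorname{Av}\|a-g\|^2-\Gamma\le cG^2+(c-1)\Gamma\le(2c-1)G^2 .
$$

Adding Eq. (B1) proves Eq. (6). By Eq. (4),

$$
C-C'=1-q^2+\Big(2-\frac4K\Big)\eta^2F^2W^2\ge0 .
$$

For $K=1$, we have $g=qa$, and Eq. (1) gives $(2q-\eta Fq^2)A_T\le2\Delta/(\eta T)$. Here $1-2q+\eta Fq^2=C-p^2$ and $A_T\le G^2$. Hence $A_T-2\Delta/(\eta T)\le(C-p^2)A_T\le CG^2$ whenever $C\ge0$. ∎

## Appendix C: Proof of Proposition 2

Take $K$ qubits and $H=\sum_{i=1}^K\sigma_Z^{(i)}$, with one term in each group. Use the state

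$$
\cos(\theta/2)|0\cdots0\rangle+\sin(\theta/2)|1\cdots1\rangle,
$$

which is prepared by one rotation followed by CNOT gates. Every term has expectation $\cos\theta$, so $L=K\cos\theta$, $G=1$, and $F=K$.

All processors follow $\theta^{t+1}=\theta^t+\eta q\sin\theta^t$. Starting from $\theta^1=\pi/2$, we have $\theta^t=\pi/2+(t-1)\eta q+O(\eta^2)$ for $t\le T+1$. Thus $A_T\to K^2$ and $2\Delta/(\eta T)\to2qK$ as $\eta\to0$. ∎

## Appendix D: Proof of Proposition 3

We use the notation of Appendix B. Given the shuffles before step $t$, the parameters at step $t$ are fixed, and each term belongs to $S_k^t$ with probability $1/K$. The conditional mean of $g$ is therefore $(q/K)\nabla L(\theta_k^t)$. Since $\|a\|\le KG$,

$$
\mathbb E\langle a,g\rangle=\frac qK\,\mathbb E\langle a,\nabla L(\theta_k^t)\rangle\ge\frac qK\,\mathbb E\|a\|^2-qFG\,\mathbb Ed .
$$

Equation (B2) implies $\operatorname{Av}d\le\eta WqG$. Substituting into the expectation of Eq. (B1) gives

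$$
\frac{2q}K\,\mathbb EA_T\le\frac{2\,\mathbb E\Delta}{\eta T}+(2W+1)\eta Fq^2G^2 .
$$

Multiplying by $K/(2q)$ yields Eq. (8). ∎
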